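\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rk}

\title{The Capacity of Noiseless Binary Carbon Copying Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common message is sent to $K$ receivers over a noiseless binary channel. Each receiver observes the input bit added modulo two to its own interference bit. The interference is i.i.d.\ over time, may be dependent across receivers, and is known noncausally to the transmitter alone. For $K=2$, Khisti, Erez, Lapidoth and Wornell found the capacity in closed form.

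We prove that no algorithm, given $K$, a rational joint distribution of the $K$ interference bits, and a tolerance, returns the capacity to within that tolerance. The number of receivers and the tolerance are both part of the input. Thus no effectively evaluable formula extends the two-receiver result to all these channels, and no effectively enumerable family of upper bounds is tight for all of them.

The proof has two parts. We first show that a one-bit input can emulate an arbitrary finite alphabet, so that entropy inequalities over that alphabet are reflected in a second-order term of the capacity. We then encode the halting problem in such inequalities, using the polynomial Freiman--Ruzsa theorem and the undecidability of tests on finite permutations.
\end{abstract}

\section{Introduction}

For a single receiver, the value of state information at the transmitter is well understood. Shannon \cite{Shannon} determined the capacity when the state is revealed causally, and Gel'fand and Pinsker \cite{GP} did so when the whole state sequence is revealed in advance. Costa \cite{Costa} showed that known additive Gaussian interference then costs nothing. On a noiseless binary channel the corresponding fact is immediate, since the transmitter can add the interference to its input.

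With several receivers, one input cannot cancel all the interferences. Khisti, Erez, Lapidoth and Wornell \cite{KELW} called the resulting common-message problem \emph{carbon copying onto dirty paper}. Their simplest model is
\begin{equation}\label{eq:model}
Y_k=X\oplus S_k,\qquad k=1,\dots,K,
\end{equation}
in which all the variables are single bits and $(S_1,\dots,S_K)$ has an arbitrary joint distribution. They proved that the two-receiver capacity is $1-\frac12H(S_1\oplus S_2)$ bits, and gave bounds for more receivers with i.i.d.\ interferences. Piantanida and Shamai \cite{PS} and Nair, El Gamal and Chia \cite{NEC} later studied coding schemes for general channels of this kind. Rini and Shamai \cite{RS} obtained constant-gap results in several Gaussian cases. These works leave open what replaces the two-receiver formula for general $K$.

We show that no computable expression does. The capacity of \eqref{eq:model} cannot be approximated by an algorithm that takes as input $K$, a rational interference distribution, and a tolerance.

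Negative results of this type are known for channels with memory \cite{EP}, for the solvability of network coding problems \cite{Li}, for quantum capacity \cite{Xiao}, and for Gaussian relay and interference networks \cite{Wyd}. The last paper also reviews recent results on discrete relay and interference channels. Those constructions have a memory, an alphabet or a network to design. In \eqref{eq:model} there is one transmitter, one message and one hop, and every link is a one-bit adder. Only the interference distribution is at our disposal.

Our main step is to create a large alphabet from that distribution. The state contains a list of independent fair bits $Q_v$, and the receivers are arranged so that a good transmitter almost always sends one of these bits or its complement. The index $v$ then acts as an input letter. The transmitter gains by correlating its letters with another part of the state. Each receiver loses the entropy of whatever function of the letters it sees. When the receivers are weak, these two effects determine the second-order term of the capacity. This lets us compare entropies of arbitrary letterwise functions of a sequence (Theorem~\ref{thm:embed}).

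The source of undecidability is the theorem on finite permutations of Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV}, which builds on $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}. Xiao \cite{Xiao} also reduces from tests on permutations, and recovers the permutations by varying a sampling density. Our Lemma~\ref{lem:perm} is a linear-algebraic form of that idea. An added difficulty here is that the letter sequences have vanishing entropy rate and no prescribed block structure. We restore such a structure with the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao \cite{GGMT}.

Section~\ref{sec:model} gives the model. Section~\ref{sec:main} states the main theorem and derives it from two reductions, which are constructed in Sections~\ref{sec:embed} and~\ref{sec:machines}. Section~\ref{sec:concl} lists open questions. The converse parts of the two reductions are in the Appendices.

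\section{Multicast Channel Model}\label{sec:model}

Logarithms are natural unless we say otherwise, and $H_2$ is the binary entropy function. The choice of units has no effect on computability.

\begin{defn}
A \emph{noiseless binary multicast channel} is specified by an integer $K$ and a distribution on $\{0,1\}^K$. The tuples $(S_{1i},\dots,S_{Ki})$, $i=1,\dots,n$, are i.i.d.\ with this distribution, and receiver $k$ observes $Y_k^n=X^n\oplus S_k^n$. The channel is \emph{rational} if all the probabilities are rational.
\end{defn}

\begin{defn}
A code of rate $R$ maps a message $W$, uniform on $\lceil\exp(nR)\rceil$ values, and the sequences $S_1^n,\dots,S_K^n$ to $X^n$. Receiver $k$ estimates $W$ from $Y_k^n$ alone. The capacity $C$ is the supremum of the rates at which the probability that some receiver errs can tend to zero.
\end{defn}

Let $T$ be a random map from interference sequences of length $n$ to inputs, drawn independently of the interference, and put
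\begin{equation}\label{eq:Cn}
C_n=\max_T\min_k\Big[\ln2-\frac1nH(Y_k^n|T)\Big].
\end{equation}
Then $C=\sup_nC_n$. The upper bound is Fano's inequality, with $T$ the map selected by the message. For the lower bound, add an independent uniform word to the input, and regard this word together with $T$ as one input letter of a memoryless channel. Its mutual information with $Y_k^n$ is $n$ times the bracket in \eqref{eq:Cn}, and a random code serves all receivers at once. Each $C_n$ is the value of a finite linear program.

It is convenient to work first with noisy links. We write bits as signs, so that $\oplus$ becomes multiplication.

\begin{defn}
A \emph{gain model} consists of an i.i.d.\ state $S$, uniform on a finite set, and finitely many functions $G_k(S)\in[-1,1]$. Given the inputs $X_i\in\{\pm1\}$ and the states, all outputs $Y_{ki}\in\{\pm1\}$ are independent, with means $X_iG_k(S_i)$. A \emph{precoder} of length $n$ is a finite random variable $T$, independent of $S^n$, together with a conditional law $p(x^n|s^n,t)$. We write
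\[
D_k=n\ln2-H(Y_k^n|T).
\]
\end{defn}

We use two coupling facts. By Marton's inequality \cite{Marton}, a sequence of length $n$ whose law has divergence $D$ from a product law can be coupled to that law at expected Hamming distance at most $\sqrt{nD/2}$. Also, if two binary sequences have expected distance $pn$, their entropies differ by at most $nH_2(p)$.

It was observed in \cite{KELW} that knowing the interference becomes useless when there are many receivers with independent interferences. The same effect lets us simulate noise.

\begin{lemma}\label{lem:noise}
From a gain model with computable gains and an integer $N\ge4$, one can compute a rational noiseless binary multicast channel with the following properties, where $\Delta_N=2H_2(N^{-1/2})$.
\begin{enumerate}
\item[(a)] For every precoder, $C\ge\min_kD_k/n-\Delta_N$.
\item[(b)] For every probability vector $(p_k)$,
\[
C\le\limsup_{n\to\infty}\ \sup\ \frac1n\sum_kp_kD_k+\Delta_N,
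\]
where the supremum is over precoders of length $n$ with constant $T$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Round the gains to rationals in $[-1,1]$, with error at most $1/N$. This changes each $D_k/n$ by at most $\Delta_N/2$. Replace receiver $k$ by $N$ noiseless receivers with interferences $S_{k,1},\dots,S_{k,N}$. Given $S$, all these signs are independent, and $S_{k,l}$ has mean $G_k(S)$.

For (a), the encoder draws $S^n$ from its conditional law given the interferences, applies the precoder, and codes as described after \eqref{eq:Cn}. Its private randomness can then be fixed.

For (b), apply Fano's inequality at each receiver and average with weights $p_k/N$. For some value of the message, which we fix,
\[
nR\le\sum_{k,l}\frac{p_k}N\big[n\ln2-H(X^nS_{k,l}^n)\big]+o(n).
\]
The joint law of $(S^n,X^n)$ defines a precoder. Conditional independence gives $\sum_lI(X^n;S_{k,l}^n|S^n)\le n\ln2$. By Marton's inequality, $S_{k,l}^n$ can be coupled with a copy that is conditionally independent of $X^n$ given $S^n$, at expected distance at most $nN^{-1/2}$ on average over $l$. By concavity of $H_2$, the average over $l$ of the bracket is at most $D_k+n\Delta_N/2$.
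\end{IEEEproof}

\section{Uncomputability of the Capacity}\label{sec:main}

\begin{thm}\label{thm:main}
The set of pairs consisting of a rational noiseless binary multicast channel and a rational number $R>C$ is not recursively enumerable. In particular, no algorithm, given such a channel and a rational $\eta>0$, outputs a number within $\eta$ of its capacity.
\end{thm}

The proof passes through entropy inequalities. Let $\cU$ be a finite set, let $\beta:\cU\to\{\pm1\}^b$, and let $\phi_1,\dots,\phi_J$ be maps from $\cU$ to finite sets. These maps act on sequences letter by letter.

\begin{defn}
Given a rational $\theta>0$, the \emph{letterwise inequality}
\begin{equation}\label{eq:ineq}
\sum_{j=1}^JH(\phi_j(U^m))\ge\theta H(\beta(U^m))
\end{equation}
is \emph{valid} if it holds for every $m$ and every random $U^m\in\cU^m$. A \emph{lifting} is a random sequence $U^m$ such that $B^m=\beta(U^m)$ is uniform on $(\{\pm1\}^b)^m$ and $U^m$ is a function of $B^m$. This function need not act letter by letter. The inequality \emph{fails by} $\gamma>0$ if, for some lifting, its left side is at most $(\theta-\gamma)H(B^m)$.
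\end{defn}

\begin{thm}\label{thm:embed}
Given a letterwise inequality and a rational $\gamma>0$, an algorithm lists an infinite sequence of pairs, each consisting of a rational noiseless binary multicast channel and a rational rate $R$, such that:
\begin{enumerate}
\item[(a)] if the inequality fails by $\gamma$, then $C\ge R$ for every pair;
\item[(b)] if the inequality is valid, then $C<R$ for all but finitely many pairs.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:machines}
From a Turing machine one can compute a set $\cU$, a map $\beta:\cU\to\{\pm1\}^4$, maps $\phi_1,\dots,\phi_J$, and rationals $\theta_1,\dots,\theta_J\ge0$ such that:
\begin{enumerate}
\item[(a)] if the machine halts, some lifting has $H(\phi_j(U^m))\le\theta_jH(B^m)$ for all $j$;
\item[(b)] if it does not halt, there is a $\gamma_0>0$ such that every random $U^m$, of any length, has
$H(\phi_j(U^m))\ge(\theta_j+\gamma_0)H(\beta(U^m))$ for some $j$.
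\end{enumerate}
\end{thm}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:machines} to a machine. For positive integers $n_1,\dots,n_J$ and a rational $\gamma>0$, consider
\begin{equation}\label{eq:weighted}
\sum_jn_jH(\phi_j(U^m))\ge\Big(\sum_jn_j\theta_j+\gamma\Big)H(\beta(U^m)).
\end{equation}
Repeating maps puts this in the form \eqref{eq:ineq}. If the machine halts, each such inequality fails by its $\gamma$.

Suppose it does not halt. Consider the vectors $x$ with $x_j=H(\phi_j(U^m))/H(\beta(U^m))$, over all sequences with a positive denominator. Entropies add when independent sequences are concatenated, so the closure of this set is convex. It misses the open convex set $\{x:x_j<\theta_j+\gamma_0\text{ for all }j\}$. Hence there is a probability vector $(\omega_j)$ with $\sum_j\omega_jx_j\ge\sum_j\omega_j\theta_j+\gamma_0$ for all these $x$. Since $x\ge0$, we may round the $\omega_j$ slightly upward to positive rationals and keep a positive margin. Thus some inequality \eqref{eq:weighted} is valid.

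Now apply Theorem~\ref{thm:embed} to all the inequalities \eqref{eq:weighted}. The machine fails to halt exactly when some listed pair has $C<R$. If such pairs were recursively enumerable, so would be the machines that do not halt, which is false. An algorithm approximating $C$ would enumerate such pairs.
\end{IEEEproof}

Since each $C_n$ is computable, we obtain the following.

\begin{corol}
There is no computable function $n(K,\eta)$ such that $\max_{n\le n(K,\eta)}C_n\ge C-\eta$ for all rational $\eta>0$ and all rational $K$-user noiseless binary multicast channels.
\end{corol}

\subsubsection*{Some Further Remarks}
\begin{enumerate}
\item Theorem~\ref{thm:main} excludes every capacity formula that an algorithm can evaluate. An example is a maximum of minima of sums and differences of entropies, taken over all conditional laws of the input and of auxiliary variables with computably bounded alphabets.

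\item The result depends on noncausal knowledge. With causal knowledge, the past outputs are functions of the message and the past interference. Conditioning on these in Fano's inequality shows that the capacity is $C_1$, which is computable. For $K=2$ the causal and noncausal capacities coincide \cite{KELW}.

\item The reduction uses unboundedly many receivers, dependent interferences, and arbitrarily small tolerances. It makes no assertion for a fixed $K$ or a fixed tolerance, and it does not exhibit a single channel whose capacity is a noncomputable number.
\end{enumerate}

\section{From Entropy Inequalities to Channels}\label{sec:embed}

We prove Theorem~\ref{thm:embed}. Fix the inequality \eqref{eq:ineq} and the number $\gamma$. Let
\[
d(x)=\ln2-H_2\Big(\frac{1+x}2\Big)=\frac{x^2}2+O(x^4).
\]
The construction has a small rational parameter $\delta>0$, and we put $\eps=\delta^2$.

\subsection{The Channel}

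\textbf{Letters:} Let $\cV=\cU\times\{\pm1\}^b\times\{0,1\}^{J+1}$, with elements $v=(u,\chi,z)$. We call $\chi$ the mask. The label $z$ will serve to equalize the receivers' rates. With products of sign vectors taken componentwise, define
\[
a(v)=\beta(u)\chi,\qquad \phi_j(v)=\phi_j(u)\ \ (1\le j\le J),\qquad \phi_{J+1}(v)=\chi.
\]

\textbf{Weights:} Put
\[
\lambda=\frac1{100(J+\theta)|\cV|^2},\qquad g=\frac1{8b|\cV|},\qquad \kappa=1-\lambda J.
\]
Let $\lambda_1=\dots=\lambda_J=\lambda$, $\lambda_{J+1}=\lambda\theta$, and $\lambda_0=\kappa-\lambda\theta$. These weights sum to one.

\textbf{Amplitudes:} For $1\le j\le J+1$, let $\alpha_j(v)$ be a rational number depending only on $(\phi_j(v),z_j)$. Take it in $[1/3,1/2]$ if $z_j=0$ and in $[2,3]$ if $z_j=1$. Choose the values generically, so that $\alpha_j(v)$ determines $(\phi_j(v),z_j)$ and $\sum_{j\ge1}\lambda_j\alpha_j(v)^2$ determines all these pairs. This choice does not depend on $\delta$. Define $\alpha_0(v)>0$ and $g_v$ by
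\begin{equation}\label{eq:ties}
\sum_{j=0}^{J+1}\lambda_jd(\delta\alpha_j(v))=d(\delta),\qquad
g_v\sum_{j=0}^{J+1}\lambda_j\,\delta\alpha_j(v)\artanh(\delta\alpha_j(v))=g\eps.
\end{equation}
Then $\sum_j\lambda_j\alpha_j(v)^2=1+O(\eps)$ and $g_v=g+O(\eps)$. For small $\delta$ we have $\alpha_0(v)\in[0.9,1.1]$ and $bg_v\le1/8$.

\textbf{State:} Let $S=(Q,\Xi)$ be uniform on $\{\pm1\}^{\cV}\times\{\pm1\}^b$. Define $\bq(S)\in\mathbb R^{\cV}$ by
\[
\bq_v(S)=Q_v\big(1+g_v\ip{a(v)}{\Xi}\big).
\]

\textbf{Receivers:} Receiver $k$ has a vector $\psi_k\in\mathbb R^{\cV}$ and the gain
\[
G_k(S)=\delta\ip{\psi_k}{\bq(S)}.
\]
For each $j\ge1$ there is one receiver of \emph{class} $j$, with vector $(\alpha_j(v))_v$. For each $\sigma\in\{\pm1\}^{\cV}$ there is one receiver of class $0$, with vector $(\sigma_v\alpha_0(v))_v$. For small $\delta$, all gains lie in $[-1/2,1/2]$.

\subsection{Bounds on the Rate}

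\begin{prop}\label{prop:upper}
If \eqref{eq:ineq} is valid, there is a probability vector $(p_k)$, depending on $\delta$, such that
\begin{equation}\label{eq:upper}
\frac1n\sum_kp_kD_k\le d(\delta)+\frac{bg^2}{2\kappa}\eps^2+o(\eps^2)
\end{equation}
as $\delta\to0$, uniformly over precoders with constant $T$ and length $n\ge\eps^{-2}$.
\end{prop}

The proof is in Appendix~\ref{app:upper}. For the lower bound, put $\zeta=\lambda\gamma/6$ and choose an integer $\ell\ge2$ with $H_2(\exp(-\ell/2))<\zeta$. Let $\mu=g\eps/\kappa$ and $L=\lceil\ell/\mu^2\rceil$, and define
\begin{equation}\label{eq:Rstar}
R^*=d(\delta)+b\Big[g\eps\mu-\kappa d(\mu)+\frac{\lambda\gamma}{2L}\Big]
=d(\delta)+\frac{bg^2}{2\kappa}\Big(1+\frac{\lambda\gamma}{\ell\kappa}\Big)\eps^2+o(\eps^2).
\end{equation}

\begin{prop}\label{prop:lower}
One can compute a rational $\delta_0>0$ from the inequality and $\gamma$ with the following property. If \eqref{eq:ineq} fails by $\gamma$ and $\delta\le\delta_0$, then some precoder has $D_k\ge nR^*$ for all $k$.
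\end{prop}

\begin{IEEEproof}
Take a lifting of length $m$ that witnesses the failure. By concatenating independent copies, we may take $m$ as large as we wish. The precoder uses $m$ blocks of length $L$, so that $n=mL$.

\textbf{Mask codebook:} Consider one of the $b$ components of $\Xi$ over one block, and call it $\xi\in\{\pm1\}^L$. As a test channel take $\xi_i=B\chi_iN_i$. Here $B,\chi_1,\dots,\chi_L$ are fair signs, the signs $N_i$ have mean $\mu$, and all are independent. Then $\xi$ is uniform and $E|\sum_i\chi_i\xi_i|>L\mu$. A majority vote recovers $B$ from $(\chi,\xi)$ with error at most $\exp(-L\mu^2/2)$. Hence
\[
I(\chi;\xi)=Ld(\mu)-\ln2+H(B|\chi,\xi)<Ld(\mu)-\ln2+\zeta.
\]
Apply the rate-distortion theorem \cite{CT} with distortion $L-|\sum_i\chi_i\xi_i|$. For large $m$, it gives a quantizer of rate at most $Ld(\mu)-\ln2+\zeta$ per block for which the average of $E|\sum_i\chi_i\xi_i|$ is at least $L\mu$.

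\textbf{Encoding:} Fix a label $z$.
\begin{enumerate}
\item Apply the quantizer to each component of $\Xi^n$, obtaining masks $\chi^n$. For each block and component, record the sign of $\sum_i\chi_i\xi_i$, with ties counted as $+1$. This gives $B^m$.
\item For each block and component, multiply both the masks and the recorded sign by an independent fair sign. Include these fair signs in $T$. Now $B^m$ is uniform.
\item Compute $U^m$ from $B^m$ by the lifting. At a time $i$ in block $r$, set $V_i=(U_r,\chi_i,z)$ and send $X_i=Q_{i,V_i}$.
\end{enumerate}
By construction,
\begin{equation}\label{eq:corr}
\sum_iE\ip{a(V_i)}{\Xi_i}\ge nb\mu.
\end{equation}

\textbf{Rates:} For a receiver $k$ of class $j$ we have $H(\psi_k(V^n)|T)\le h_j$, where
\[
h_0=mb\,(Ld(\mu)+\zeta),\qquad h_j=H(\phi_j(U^m))\ \ (1\le j\le J),\qquad h_{J+1}=h_0-mb\ln2.
\]
All these numbers lie in $[0,h_0]$. The failure of the inequality gives
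\begin{equation}\label{eq:cost}
\sum_j\lambda_jh_j\le\kappa h_0-\lambda\gamma\,mb\ln2\le nb\Big[\kappa d(\mu)-\frac{\lambda\gamma}{2L}\Big].
\end{equation}
Since $Q^n$ is independent of $(V^n,\Xi^n,T)$,
\[
E[Y_{ki}|V^n,\Xi^n,T]=\delta\psi_k(V_i)\big(1+g_{V_i}\ip{a(V_i)}{\Xi_i}\big).
\]
We have $H(Y_k^n|T)\le h_j+H(Y_k^n|\psi_k(V^n))$. Bound the last term by the cross entropy with independent signs of means $\delta\psi_k(V_i)$. A sign $Y$ satisfies $E\ln(1+xY)=d(x)+(EY-x)\artanh x$. Therefore $D_k/n\ge R_j(z)$, where
\[
R_j(z)=\frac1n\sum_iE\Big[d(\delta\alpha_j(V_i))+g_{V_i}\ip{a(V_i)}{\Xi_i}\,\delta\alpha_j(V_i)\artanh(\delta\alpha_j(V_i))\Big]-\frac{h_j}n.
\]
By \eqref{eq:ties}, \eqref{eq:corr} and \eqref{eq:cost},
\begin{equation}\label{eq:avg}
\sum_j\lambda_jR_j(z)\ge R^*\qquad\text{for every }z.
\end{equation}

\textbf{Equalization:} For $j\ge1$, the ranges of $\alpha_j$ and the bound $bg_v\le1/8$ give
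\[
R_j(z)\le\tfrac5{32}\eps+O(\eps^2)\ \text{ if }z_j=0,\qquad
R_j(z)\ge\tfrac32\eps-O(\eps^2)\ \text{ if }z_j=1,
\]
whereas $R^*=\eps/2+O(\eps^2)$. The constants here are computable and do not depend on the lifting. So we can compute $\delta_0$ such that, for $\delta\le\delta_0$, the construction is well defined and the vectors $(R_j(z)-R^*)_{j\ge1}$ meet every open orthant. Their convex hull then contains zero. Draw $z$ from the corresponding distribution and include it in $T$. We get $ER_j(z)=R^*$ for $j\ge1$, and \eqref{eq:avg} gives $ER_0(z)\ge R^*$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:embed}]
For each $\delta=\delta_0,\delta_0/2,\delta_0/3,\dots$, apply Lemma~\ref{lem:noise} with $\Delta_N\le\eps^3$. Pair the resulting channel with a rational $R\in[R^*-3\eps^3,R^*-2\eps^3]$. Part (a) follows from Proposition~\ref{prop:lower}. Part (b) follows from Proposition~\ref{prop:upper}, because the coefficient of $\eps^2$ in \eqref{eq:Rstar} exceeds the one in \eqref{eq:upper}.
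\end{IEEEproof}

\section{From Machines to Entropy Inequalities}\label{sec:machines}

We prove Theorem~\ref{thm:machines}. Here and in Appendix~\ref{app:machines}, bits are elements of $\F_2$ and entropies are measured in bits. A sequence is a function on $[m]=\{1,\dots,m\}$, and sums and products of sequences are pointwise.

A \emph{permutation test} consists of finitely many generators $s$, a finite set $\cW$ of words in the generators and their inverses, and a family of \emph{accepted} subsets of $\cW$. Permutations $\pi_s$ of $[m]$ define a permutation $\pi_w$ for each word, with $\pi_{ww'}=\pi_w\circ\pi_{w'}$. They \emph{pass at} $i$ if $\{w\in\cW:\pi_w(i)=i\}$ is accepted.

\begin{thm}[\cite{BCLV,BCV}]\label{thm:tests}
From a Turing machine one can compute a permutation test with the following properties. If the machine halts, some permutations of a finite set pass at every point. Otherwise, the fraction of points at which permutations pass is bounded away from one, uniformly over all finite sets and all permutations.
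\end{thm}

This combines \cite[Theorem~1.1]{BCV} with the reduction from tailored games to subgroup tests in \cite{BCLV}. A subgroup test draws one of finitely many checks at random. Requiring all its checks at once gives the form above. We may assume that some subset is accepted, since otherwise the test can be replaced by a fixed test that accepts a subset but is never passed.

\textbf{Alphabet:} A letter of $\cU$ has four parts.
\begin{enumerate}
\item The first consists of a bit $B_1$, a bit $B_{1,s}$ for each generator, a color $c_w\in\{0,1,2,3\}$ for each $w\in\cW$, and bits $P^{w,c}_x$. Here $w\in\cW$, $c$ is a color, and $x$ is a prefix of $w$, including the empty word $\varnothing$ and $w$ itself. We require that $\{w:c_w=0\}$ be accepted, and that
\begin{equation}\label{eq:letter}
P^{w,c}_\varnothing=B_1\,1[c_w=c],\qquad P^{w,c_w}_w=B_1\,1[c_w=0].
\end{equation}
\item The second consists of a bit $B_2$ and a bit $B_{2,s}$ for each generator.
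\item The third is a bit $B_3$.
\item The fourth is a bit $B_4$.
\end{enumerate}
The map $\beta$ returns $(B_1,B_2,B_3,B_4)$. The \emph{$s$-pairs} are $(B_1,B_{1,s})$ and all pairs of the forms $(P^{w,c}_x,P^{w,c}_{xs})$ and $(P^{w,c}_{xs^{-1}},P^{w,c}_x)$ for which both entries are defined.

\textbf{Maps:} The maps $\phi_j$ and the numbers $\theta_j$ are as follows.
\[
\begin{array}{c|l|c}
&\phi_j&4\theta_j\\ \hline
\text{(i)}&\text{each of the four parts}&1\\
\text{(ii)}&B_1+B_l,\text{ for }l=2,3,4&1\\
\text{(iii)}&(c_w)_{w\in\cW}&0\\
\text{(iv)}&(P+B_{2,s},\ P'+B_2),\text{ for each $s$ and each $s$-pair }(P,P')&1\\
\text{(v)}&(B_3,\ B_4,\ B_3B_1,\ B_4B_{1,s}),\text{ for each }s&11/4
\end{array}
\]

\begin{IEEEproof}[Proof of Theorem~\ref{thm:machines}]
Part (b) is proved in Appendix~\ref{app:machines}. For (a), take permutations that pass everywhere. For each $w$, give the fixed points of $\pi_w$ color $0$. Color its other cycles with $1,2,3$ so that $c_w(\pi_w(i))\ne c_w(i)$. For independent uniform $B_1,\dots,B_4\in\F_2^m$, set
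\[
B_{1,s}=B_1\circ\pi_s,\qquad B_{2,s}=B_2\circ\pi_s^{-1},\qquad P^{w,c}_x=(B_1\,1[c_w=c])\circ\pi_x.
\]
The conditions on letters hold, so this is a lifting, and $H(B^m)=4m$. The bounds for (i)--(iii) are immediate. Each sequence in (iv) lies in the $m$-dimensional space $\{(y,y\circ\pi_s):y\in\F_2^m\}$. In (v), each bit of $B_1$ has two independent chances of $1/2$ to be revealed, so the entropy is $2m+3m/4$.
\end{IEEEproof}

\section{Concluding Remarks}\label{sec:concl}

With two receivers, noiseless binary carbon copying is solved by cancelling each interference half of the time. With arbitrarily many receivers, its capacity cannot be computed. Neither noise nor a large input or output alphabet is needed for this. Dependence among the interference bits, together with the transmitter's ability to look ahead, is enough.

It remains open whether a fixed number of receivers suffices, and whether there is a fixed tolerance that no algorithm can meet. The scalar Gaussian model of \cite{KELW}, with many receivers and an arbitrary interference covariance, is a natural next case. Theorem~\ref{thm:machines} does not refer to any channel, so an analogue of Theorem~\ref{thm:embed} would settle it.

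\appendices

\section{Proof of the Upper Bound in Proposition~\ref{prop:upper}}\label{app:upper}

Constants may depend on the inequality \eqref{eq:ineq}, but not on $\delta$, $n$ or the precoder. We take $\delta$ small throughout.

\subsection{The Weights}

Give the receiver of class $j\ge1$ weight $\lambda_j$. Give the class-$0$ receiver indexed by $\sigma$ the weight
\[
\frac{\lambda_0}{2^{|\cV|}}\Bigg(1-\sum_{\{v,v'\}}\sigma_v\sigma_{v'}\frac{\sum_{j\ge1}\lambda_j\alpha_j(v)\alpha_j(v')}{\lambda_0\alpha_0(v)\alpha_0(v')}\Bigg),
\]
where the outer sum is over unordered pairs of distinct letters. By the choice of $\lambda$, that sum has absolute value less than $1/2$. Thus all weights $p_k$ are bounded away from zero, and class $j$ has total weight $\lambda_j$. The off-diagonal entries of $\sum_kp_k\psi_k\psi_k^{\mathsf T}$ cancel, so
\begin{equation}\label{eq:frame}
\sum_kp_k\psi_k\psi_k^{\mathsf T}=\mathbf I+O(\eps).
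\end{equation}

From now on a letter also carries a sign. Let $\one_v$ be the unit vector at $v$, and set $Q_{-v}=-Q_v$, $\psi_k(-v)=-\psi_k(v)$ and $\one_{-v}=-\one_v$. The quantities $a(v)$, $\phi_j(v)$, $\alpha_j(v)$ and $g_v$ ignore the sign. Define
\[
F(y)=\sum_kp_k\,d(\delta\ip{\psi_k}y).
\]
By \eqref{eq:ties}, $F(\one_v)=d(\delta)$ for every letter. By \eqref{eq:frame}, the gradient of $F(y)-\eps|y|^2/2$ is $O(\eps^2)$ on bounded sets.

\subsection{One Channel Use}

Let $\nu$ be a law of $(S,X)$. Write $y(\nu)=E_\nu[X\bq(S)]$, and let $t(\nu)$ be the divergence of its $S$-marginal from the uniform law. Since $d(x)\ge x^2/2$,
\begin{equation}\label{eq:tilt}
|E_\nu\Xi|^2\le2t(\nu).
\end{equation}
Under the uniform law, $E[Q_v\bq(S)]=\one_v$. Pinsker's inequality therefore gives, for every letter $v$,
\begin{equation}\label{eq:near}
|y(\nu)-\one_v|=O\Big(\nu(X\ne Q_v)+\sqrt{t(\nu)}\Big).
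\end{equation}

\begin{lemma}\label{lem:one}
There are constants $c,c'>0$ such that, if $v$ minimizes $e=\nu(X\ne Q_v)$, then
\begin{equation}\label{eq:one}
F(y(\nu))\le d(\delta)+g\eps\ip{a(v)}{E_\nu\Xi}-c\eps e+c'\eps\,t(\nu)+c'\eps^3.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $y=y(\nu)$ and $t=t(\nu)$. By \eqref{eq:near} and the properties of $F$,
\begin{equation}\label{eq:F}
F(y)\le d(\delta)+\tfrac\eps2(|y|^2-1)+O(\eps^2)(e+\sqrt t).
\end{equation}
Also, since $bg_v\le1/8$,
\[
\tfrac12(|y|^2-1)=\ip y{\one_v}-1+\tfrac12|y-\one_v|^2
\le g_v\ip{a(v)}{E_\nu\Xi}-\tfrac32e+O(e^2+t).
\]
Use $g_v=g+O(\eps)$, \eqref{eq:tilt}, and $\eps^2\sqrt t\le\eps t+\eps^3$. This proves \eqref{eq:one} whenever $e\le e_0$, for a small constant $e_0>0$.

Next consider the limiting case in which $t=0$ and every $g_v$ equals $g$. Let $x(Q)=E_\nu[X|Q]$ and $\xi=1-E|x(Q)|$. Bessel's inequality gives
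\[
|E_\nu[XQ]|\le(Ex(Q)^2)^{1/2}\le1-\xi/2.
\]
Each component $\Xi^{(l)}$ has mean zero given $Q$. Subtracting the more likely value of $X$ shows that $|E_\nu[X\Xi^{(l)}|Q]|\le1-|x(Q)|$. Hence
\[
|y|\le1-\xi/2+gb|\cV|^{1/2}\xi\le1-\xi/4.
\]
If $|y|=1$, then $x(Q)$ is sign-valued and, by equality in Bessel's inequality, linear in $Q$. Squaring shows that it has only one nonzero coefficient, so $e=0$.

By compactness, there are thus constants $c_0,t_0>0$ such that $|y|^2\le1-c_0$ whenever $e\ge e_0$, $t\le t_0$ and $\delta$ is small. After decreasing $t_0$ and $c$, inequalities \eqref{eq:F} and \eqref{eq:tilt} give \eqref{eq:one} in this range. If $t>t_0$, it suffices to take $c'$ large.
\end{IEEEproof}

\subsection{Predicting the Letters}

Fix a precoder. We may assume that
\begin{equation}\label{eq:good}
\sum_kp_kD_k\ge nd(\delta),
\end{equation}
since otherwise there is nothing to prove. Number the $n$ times in any order. Let $Y_i$ collect the outputs of all receivers at time $i$. Let $\nu_i$ be the conditional law of $(S_i,X_i)$ given $Y^{<i}$, and let $V_i$ be its letter from Lemma~\ref{lem:one}. Put $e_i=\Pr\{X_i\ne Q_{i,V_i}\}$ and
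\[
\bar t=\sum_iI(S_i;S^{<i},Y^{<i})\ge\sum_iE\,t(\nu_i).
\]
Since conditioning reduces entropy,
\begin{align}
\sum_kp_k\big[\ln2-H(Y_{ki}|Y_k^{<i})\big]&\le E\,F(y(\nu_i))\notag\\
&\le d(\delta)+g\eps E\ip{a(V_i)}{\Xi_i}-c\eps e_i+c'\eps E\,t(\nu_i)+c'\eps^3.\label{eq:step}
\end{align}
Expand $H(S^n,Y^n)$ by the chain rule, and compare it with its lower bound $H(S^n)+H(Y^n|S^n,X^n)$. This gives
\begin{equation}\label{eq:tbar}
\bar t\le\sum_iI(X_i;Y_i|S^{\le i},Y^{<i})=O(\eps)\sum_ie_i.
\end{equation}
For the last step, bound each information by the mean divergence from the output law with input $Q_{i,V_i}$. That divergence vanishes if $X_i=Q_{i,V_i}$ and is $O(\eps)$ otherwise.

By \eqref{eq:tilt}, $\sum_i|E\ip{a(V_i)}{\Xi_i}|\le\sqrt{2bn\bar t}$. Summing \eqref{eq:step} and using \eqref{eq:good}, we get
$\sum_ie_i=O(\sqrt{n\bar t}+\bar t+\eps^2n)$. Together with \eqref{eq:tbar}, this shows that for every order of the times
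\begin{equation}\label{eq:apriori}
\sum_ie_i=O(\eps n),\qquad\bar t=O(\eps^2n),\qquad\sum_i|E\ip{a(V_i)}{\Xi_i}|=O(\eps n).
\end{equation}

\subsection{The Cost of Learning the Letters}

Pass $(S^n,X^n)$ through a second, independent copy of the noisy links. Let $\tilde V^n$ be the letters computed as above from these outputs, in the original order. Each output bit has divergence $O(\eps)$ from a fair sign, so
\begin{equation}\label{eq:replica}
I(S^n;\tilde V^n,Y^n)=O(\eps n),\qquad\sum_i\Pr\{X_i\ne Q_{i,\tilde V_i}\}=O(\eps n).
\end{equation}

We now use small random samples of times to learn about the other times, a device familiar from \cite{Montanari}. Renumber the times by an independent uniform permutation. All entropies, informations and estimators below are conditioned on this permutation, and all expectations average over it. The letters $V_i$ are computed from $Y^n$ in the new order. Put
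\[
n_1=\lceil\eps^{3/4}n\rceil,\qquad n_2=\lceil\eps^{15/8}n\rceil,\qquad I_k=I(\tilde V^n;Y_k^{\le n_1}).
\]

For $i\le n_1$, let $\tilde\nu_i$ be the law of $(S_i,X_i)$ given $(\tilde V^n,Y^{<i})$. The states are independent, so
\begin{equation}\label{eq:early}
\sum_{i\le n_1}E\,t(\tilde\nu_i)\le I(S^{\le n_1};\tilde V^n)+I(S^{\le n_1};Y^{\le n_1}|\tilde V^n)=O(\eps n_1).
\end{equation}
Here Han's inequality bounds the first information by $(n_1/n)I(S^n;\tilde V^n)$, and each output bit contributes $O(\eps)$ to the second. Lemma~\ref{lem:one}, \eqref{eq:tilt} and \eqref{eq:early} now give
\[
\sum_kp_k\big[n_1\ln2-H(Y_k^{\le n_1})+I_k\big]\le\sum_{i\le n_1}E\,F(y(\tilde\nu_i))\le n_1d(\delta)+O(\eps^{3/2}n_1).
\]
The error is $O(\eps^{9/4}n)$. Adding \eqref{eq:step} for $i>n_1$ yields
\begin{equation}\label{eq:balance}
\sum_kp_kD_k\le nd(\delta)-\sum_kp_kI_k+g\eps\sum_{i>n_1}E\ip{a(V_i)}{\Xi_i}+o(\eps^2n).
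\end{equation}
In particular, \eqref{eq:good} and \eqref{eq:apriori} imply $I_k=O(\eps^2n)$ for each $k$.

We next show that receiver $k$ learns $\psi_k(\tilde V_i)$ at later times. By \eqref{eq:near}, \eqref{eq:replica}, \eqref{eq:early} and Jensen's inequality,
\[
\sum_{i\le n_1}E\big(\delta^{-1}E[Y_{ki}|\tilde V^n,Y_k^{<i}]-\psi_k(\tilde V_i)\big)^2=O(\eps n_1).
\]
By Pinsker's inequality and the chain rule,
\[
\sum_{i\le n_1}E\big(E[Y_{ki}|\tilde V^n,Y_k^{<i}]-E[Y_{ki}|Y_k^{<i}]\big)^2\le2I_k.
\]
Writing $\mmse$ for minimum mean square error, we conclude that
$\sum_{i\le n_1}\mmse(\psi_k(\tilde V_i)|Y_k^{<i})=O(\eps n)$. For $i\le n_1<i'$, the symmetry of the random order gives
\[
\mmse(\psi_k(\tilde V_{i'})|Y_k^{\le n_1})\le\mmse(\psi_k(\tilde V_{i'})|Y_k^{<i})=\mmse(\psi_k(\tilde V_i)|Y_k^{<i}).
\]
Averaging over $i$ shows that the left side is $O(\eps^{1/4})$.

Put $\phi_0=(\phi_1,\dots,\phi_{J+1})$. For a receiver of class $j$, we have $|\psi_k(v)|=\alpha_j(v)$. By the choice of amplitudes, letters with different values of $\phi_j$ have values of $\alpha_j$ separated by a positive constant. This includes $j=0$, because $\sum_j\lambda_j\alpha_j^2=1+O(\eps)$. So for $i>n_1$, the receiver can estimate $\phi_j(\tilde V_i)$ from $Y_k^{\le n_1}$ with error probability $O(\eps^{1/4})$.

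Let $Z=(\tilde V_{n_1+1},\dots,\tilde V_{n_1+n_2})$. Fano's inequality gives
\[
H(\phi_j(Z)|Y_k^{\le n_1})=O\big(n_2\eps^{1/4}\ln(1/\eps)\big)=o(\eps^2n),
\]
so $I_k\ge H(\phi_j(Z))-o(\eps^2n)$.

We now use the validity of \eqref{eq:ineq}. Let $A=a(Z)$. The case $m=1$ shows that $\phi_1,\dots,\phi_J$ together determine $\beta$, so $H(\phi_0(Z))\ge H(A)$. Applying \eqref{eq:ineq} to the $\cU$-components of $Z$, for each order, gives
\[
\sum_{j=1}^{J+1}\lambda_jH(\phi_j(Z))\ge\lambda\theta\big[H(\beta(Z))+H(\phi_{J+1}(Z))\big]\ge\lambda\theta H(A).
\]
Therefore
\begin{equation}\label{eq:learn}
\sum_kp_kI_k\ge\kappa H(A)-o(\eps^2n),\qquad H(A)=O(\eps^2n).
\end{equation}

\subsection{The Gain from the State}

The chain rule and the symmetry of the order give $H(a(\tilde V_i)|A)\le H(A)/n_2=o(1)$ for every $i>n_1$. So there are estimates $\hat a_i\in\{\pm1\}^b$, computed from $A$, with $\Pr\{\hat a_i\ne a(\tilde V_i)\}=o(1)$.

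We also have $\sum_i\Pr\{V_i\ne\tilde V_i\}=o(n)$. Indeed, by \eqref{eq:replica} and Pinsker's inequality, the law of $(Q_i,V_i,\tilde V_i)$ is, on average over $i$, within total variation $O(\sqrt\eps)$ of a law under which $Q_i$ is uniform and independent of the letters. Under that law, distinct letters select different signs with probability at least $1/2$. But by \eqref{eq:apriori} and \eqref{eq:replica}, both selected signs equal $X_i$ except with average probability $O(\eps)$.

The chain rule and \eqref{eq:tilt} give
\[
\sum_iE\big|E[\Xi_i|A,Y^{<i}]\big|^2\le2\sum_iI(S_i;A,S^{<i},Y^{<i})\le2(\bar t+H(A))=O(\eps^2n).
\]
The vector $a(V_i)-\hat a_i$ is a function of $(A,Y^{<i})$, and $\sum_{i>n_1}E|a(V_i)-\hat a_i|^2=o(n)$. By the Cauchy--Schwarz inequality,
\[
\sum_{i>n_1}E\ip{a(V_i)}{\Xi_i}=\sum_{i>n_1}E\ip{\hat a_i}{\Xi_i}+o(\eps n)\le\sqrt{2bnH(A)}+o(\eps n).
\]
The last step uses \eqref{eq:tilt} and $\sum_iI(S_i;A)\le H(A)$. Substitute this and \eqref{eq:learn} into \eqref{eq:balance}. With $r=H(A)/n$,
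\[
\frac1n\sum_kp_kD_k\le d(\delta)+g\eps\sqrt{2br}-\kappa r+o(\eps^2).
\]
Maximizing over $r\ge0$ proves \eqref{eq:upper}.

\section{Proof of Theorem~\ref{thm:machines}(b)}\label{app:machines}

Suppose that no $\gamma_0$ has the stated property. Then there is a sequence of random $U^m$, and of numbers $h>0$, along which
\begin{equation}\label{eq:hyp}
H(B_1,B_2,B_3,B_4)\ge4h-o(h),\qquad H(\phi_j(U^m))\le4\theta_jh+o(h)\ \text{ for all }j.
\end{equation}
Here $o(h)$ denotes a quantity whose ratio to $h$ tends to zero. We construct permutations that pass at a fraction $1-o(1)$ of the points. By Theorem~\ref{thm:tests}, the machine must then halt.

By (i), each $B_l$ and each of the four parts has entropy $h+o(h)$. Each part has mutual information $o(h)$ with the other three together. At this stage $m$ may be much larger than $h$.

\subsection{Finding Subspaces}

For random vectors over $\F_2$, the Ruzsa distance is
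\[
\dist[X;Y]=H(X'+Y')-\tfrac12H(X)-\tfrac12H(Y),
\]
where $X',Y'$ are independent copies of $X,Y$. Let $\Upsilon_\cG$ be uniform on a subspace $\cG$. We use two results from \cite{GGMT}. The polynomial Freiman--Ruzsa theorem \cite[Theorem~1.8]{GGMT} gives, for any $X,Y$, a subspace with
\begin{equation}\label{eq:pfr}
\dist[X;\Upsilon_\cG]\le11\dist[X;Y].
\end{equation}
The entropic Balog--Szemer\'edi--Gowers lemma \cite[Lemma~A.2]{GGMT} states that, for any joint law of $(A,A')$ and for $Z=A+A'$,
\begin{equation}\label{eq:bsg}
\sum_z\Pr\{Z=z\}\dist[(A|Z=z);(A'|Z=z)]\le3I(A;A')+2H(Z)-H(A)-H(A').
\end{equation}

\begin{lemma}\label{lem:sub}
Let $A,A'$ be functions of $U^m$ with values in a common vector space over $\F_2$. Suppose that $H(A)=h+o(h)$, $I(A;A')=o(h)$, and $H(A+A')\le h+o(h)$.
\begin{enumerate}
\item[(a)] If also $H(A')=h+o(h)$, there are a finite random variable $\Theta$ and subspaces $\cG_\Theta$ with
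\[
I(\Theta;U^m)=o(h),\qquad E\dim\cG_\Theta\le h+o(h),\qquad H(A\bmod\cG_\Theta\,|\,\Theta)=o(h).
\]
\item[(b)] For any subspace $\cG$, if $H(A\bmod\cG)=o(h)$, then $H(A'\bmod\cG)=o(h)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) The right side of \eqref{eq:bsg} is $o(h)$. Apply \eqref{eq:pfr} for each $z$ to obtain $\cG_z$. For any $X$ and $\cG$,
\[
\dist[X;\Upsilon_\cG]=H(X\bmod\cG)+\tfrac12(\dim\cG-H(X)),\qquad H(X)\le H(X\bmod\cG)+\dim\cG.
\]
Thus both $H(X\bmod\cG)$ and $\dim\cG-H(X)$ are at most $2\dist[X;\Upsilon_\cG]$. This proves the last two assertions with $Z$ in place of $\Theta$. Now draw $\Theta$ from the conditional law of $Z$ given $A$, using fresh randomness. Then $(A,\Theta)$ has the law of $(A,Z)$, and
$I(\Theta;U^m)=I(Z;A)=H(Z)-H(A'|A)=o(h)$.

(b) Let bars denote reduction modulo $\cG$. Then
\[
H(A+A')=H(\bar A+\bar A')+H(A+A'|\bar A+\bar A')\ge H(\bar A')-H(\bar A)+H(A|A',\bar A).
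\]
The right side is $H(\bar A')+h-o(h)$.
\end{IEEEproof}

After applying (a), we may assume that $\Theta$ is constant. Indeed, conditioning on $\Theta$ changes the entropy of any function of $U^m$ by $o(h)$. Concatenate independent sequences with the conditional laws of $U^m$ given the values of $\Theta$, in proportions approximating the law of $\Theta$. Take direct sums of the subspaces, and multiply $h$ by the number of sequences. Conditional entropies then become ordinary entropies, to any desired relative accuracy. This preserves \eqref{eq:hyp}, the ratio $m/h$, and the properties of subspaces found earlier.

\subsection{Restricting to an Information Set}

Apply Lemma~\ref{lem:sub}(a) to $B_1,B_2$, and then apply (b) to $B_1,B_l$ for $l=2,3,4$. The bounds (ii) supply the hypotheses. We obtain $\mathcal C\subseteq\F_2^m$ with
\[
\dim\mathcal C\le h+o(h),\qquad H(B_l\bmod\mathcal C)=o(h)\quad(l=1,\dots,4).
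\]
Choose $\dim\mathcal C$ coordinates on which the restriction of $\mathcal C$ is injective. A vector is determined by these coordinates and its class modulo $\mathcal C$. Discarding all other coordinates therefore loses only $o(h)$ of the entropy of $(B_1,\dots,B_4)$, and it increases no entropy. So \eqref{eq:hyp} still holds, and now $m=h+o(h)$. We replace $h$ by $m$.

For each generator $s$, apply Lemma~\ref{lem:sub}(a) with $A=(B_{2,s},B_2)$ and $A'=(B_1,B_{1,s})$. Then apply (b) with $A'$ equal to each $s$-pair. The bounds (iv) supply the hypotheses. We obtain $\cG_s\subseteq\F_2^m\times\F_2^m$ with $\dim\cG_s\le m+o(m)$, such that
\begin{equation}\label{eq:inG}
(B_{2,s},B_2)\text{ and every $s$-pair have entropy $o(m)$ modulo }\cG_s.
\end{equation}

For a set $\Gamma$ of the $2m$ coordinates, let $\rk(\Gamma)$ be the dimension of the restriction of $\cG_s$ to $\Gamma$. Both $B_1$ and $B_2$ have entropy $m-o(m)$. By \eqref{eq:inG}, the left half and the right half of the coordinates therefore each have rank $m-o(m)$.

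Now let $\Gamma$ be the random set with indicator $(B_3,B_4)$, and let $X=(B_1,B_{1,s})$. Given $\Gamma$, the restriction $X_\Gamma$ and the class of $X$ modulo $\cG_s$ leave at most $2^{\dim\cG_s-\rk(\Gamma)}$ choices for $X$. Hence
\[
m-o(m)\le H(X|\Gamma)\le H(X_\Gamma|\Gamma)+o(m)+\dim\cG_s-E\rk(\Gamma).
\]
Since $H(\Gamma)=2m-o(m)$, the bound (v) gives $H(X_\Gamma|\Gamma)\le3m/4+o(m)$. Thus $E\rk(\Gamma)\le3m/4+o(m)$. By Marton's inequality, $\Gamma$ can be coupled to a uniformly random set at expected distance $o(m)$. One coordinate changes the rank by at most one, so the same bound holds for a uniformly random set.

\subsection{Recovering the Permutations}

\begin{lemma}\label{lem:perm}
Let $\cG\subseteq\F_2^m\times\F_2^m$ have dimension at most $m+o(m)$. Suppose that each half of the coordinates has rank $m-o(m)$, and that a uniformly random set has expected rank at most $3m/4+o(m)$. Then there is a permutation $\pi$ such that $\{(y,y')\in\cG:y'=y\circ\pi\}$ has codimension $o(m)$ in $\cG$.
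\end{lemma}

\begin{IEEEproof}
Sample each left coordinate with probability $p$ and each right coordinate with probability $q$, independently. Let $\rho(p,q)$ be the expected rank of the sample. By submodularity, $\rho$ is concave in each variable separately, and so is
\[
\Delta(p,q)=\rho(p,q)/m-(p+q-pq).
\]
The hypotheses give $\Delta=o(1)$ on the boundary of the unit square, so $\Delta\ge-o(1)$ throughout. Moreover,
\[
\Delta(p,q)+\Delta(1-p,q)+\Delta(p,1-q)+\Delta(1-p,1-q)\le4\Delta(\tfrac12,\tfrac12)\le o(1).
\]
Hence $\Delta\to0$ uniformly.

View the coordinates as linear functionals on $\cG$, and reduce them modulo the span of the sample. Group the nonzero ones into classes of equal functionals. Let $M$ be the number of classes that meet both halves. If a class has $x$ left members and $x'$ right members, then
\begin{equation}\label{eq:class}
xx'-x(x-1)-x'(x'-1)\le1[xx'>0].
\end{equation}
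For distinct coordinates $i,j$ outside a set $\Gamma$, the second difference
\[
\rk(\Gamma\cup\{i,j\})-\rk(\Gamma\cup\{i\})-\rk(\Gamma\cup\{j\})+\rk(\Gamma)
\]
is $-1$ if they are equal and nonzero modulo the span of $\Gamma$, and is $0$ otherwise. So the expected number of left--right pairs in a common class is $-(1-p)(1-q)\rho_{pq}$. The expected numbers of ordered left--left and right--right pairs in a common class are $-(1-p)^2\rho_{pp}$ and $-(1-q)^2\rho_{qq}$. By \eqref{eq:class},
\[
EM\ge-(1-p)(1-q)\rho_{pq}+(1-p)^2\rho_{pp}+(1-q)^2\rho_{qq}.
\]
Fix $\tau\in(0,1)$, and integrate against a smooth probability density compactly supported in $(0,\tau)^2$. Integration by parts and $\Delta\to0$ show that the right side has average at least $(1-\tau)^2m-o(m)$. Since $\tau$ is arbitrary, some sample has $M=m-o(m)$.

Match one left member to one right member in each of these $M$ classes, and extend the matching to a permutation $\pi$. Only $o(m)$ coordinates were unmatched, and they include the sample. Every element of $\cG$ that vanishes on them satisfies $y'=y\circ\pi$.
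\end{IEEEproof}

\subsection{The Permutations Pass the Test}

Let $\pi_s$ be the permutation that Lemma~\ref{lem:perm} gives for $\cG_s$. By \eqref{eq:inG}, every $s$-pair satisfies $H(P'+P\circ\pi_s)=o(m)$. Following the prefixes of a word $w$ gives
\[
H\big(P^{w,c}_w+P^{w,c}_\varnothing\circ\pi_w\big)=o(m)\qquad\text{for all }w,c.
\]
Let $\Theta$ consist of all these sums and all the colors. By (iii), $H(\Theta)=o(m)$.

Fix $w\in\cW$. Read the sum at a point $i$ with $c=c_w(i)$, and use \eqref{eq:letter}. We find that $\Theta$ determines
\begin{equation}\label{eq:form}
B_1(i)\,1[c_w(i)=0]+B_1(\pi_w(i))\,1[c_w(\pi_w(i))=c_w(i)].
\end{equation}
Call $i$ \emph{wrong} if exactly one of the statements $c_w(i)=0$ and $\pi_w(i)=i$ holds. At a wrong point, \eqref{eq:form} is a nonzero linear form in $B_1$, supported in $\{i,\pi_w(i)\}$. Each such support meets at most two others. So at least a third of these forms have pairwise disjoint supports and are linearly independent. It follows that
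\[
m-o(m)\le H(B_1|\Theta)\le m-\tfrac13E[\text{number of wrong points}].
\]
Since $\cW$ is finite, some realization of the colors has only $o(m)$ points that are wrong for any word. At every other point,
\[
\{w\in\cW:\pi_w(i)=i\}=\{w\in\cW:c_w(i)=0\},
\]
and this set is accepted by the definition of $\cU$. The permutations therefore pass at a fraction $1-o(1)$ of the points, as required.

\end{document}
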